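# Learning Realizable Lagrangian Multipliers from Episodes Is Efficient for One Budget and LPN-Hard for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-assisted algorithm unrolling (LAAU) handles online optimization with strict budgets by letting a model predict Lagrangian multipliers. Its convergence guarantee assumes a Polyak–Łojasiewicz inequality. We ask whether it can be trained without that assumption. The learner sees only past episodes, contexts are arbitrarily correlated, and a linear model represents the optimal multipliers at every reachable input.

For strongly convex losses with bounded marginal utility, the answer changes between one budget and two. With one budget, an efficient update has regret $O(N^3k\log n)$ against the optimal online policy, where $N$ is the horizon, $k$ the number of features and $n$ the number of episodes. With two budgets and two steps, no polynomial-time learner of any architecture gets within a fixed constant of the optimum, assuming that learning parity with noise (LPN) is hard.

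For linear losses and logarithmically many budgets, we also show under sparse LPN that representing the whole marginal value function on reachable budgets is not enough. In both hard families, polynomially many episodes suffice statistically.

## 1 Introduction

Online optimization with budget constraints (OOBC) describes an agent that spends fixed resources on requests arriving one by one. Examples include dividing a server among jobs and spectrum among users. When episodes are short and requests are correlated, the agent has little time to adapt within an episode. Good average performance must then come from earlier episodes.

Yang and Ren (2023) proposed LAAU for this purpose. A machine learning (ML) model predicts one multiplier per budget, and a convex optimization layer turns the prediction into a feasible action. Their analysis leaves open whether the model can be trained. The offline bound contains the training error as an uncontrolled term, and the constants in its proof grow exponentially with the horizon. The online bound assumes a Polyak–Łojasiewicz (PL) inequality for a nonconvex recurrent objective.

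This raises a basic question: *if the model can express the optimal multipliers, can an efficient learner find a near-optimal policy from episodes?* There are reasons to expect so. The allocation problem is convex and its losses are known. Every policy can also be replayed on every recorded episode, so no exploration is needed.

**Contribution.** We answer this question for the linear models analyzed by Yang and Ren. All results concern models that represent the least optimal multipliers at every reachable input.

1. *One budget is tractable* (Theorem 1). For strongly convex losses with bounded marginal utility, we train each multiplier to predict the next multiplier plus the dual variable of the next optimization layer. The regret against the optimal online policy is logarithmic in the number of episodes and polynomial in the horizon. No independence across steps, feature coverage or feature continuity is required, and approximate representation is allowed.

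2. *Two budgets are intractable* (Theorem 2). Under the same conditions and the LPN assumption, every polynomial-time learner has constant excess cost on some instances, already with two steps. The learner may output any efficiently computable policy.

3. *A richer model does not remove the difficulty* (Theorem 3). We construct linear allocation problems in which the model represents the marginal values of all reachable leftover budgets. The horizon $N$ and the number of budgets are logarithmic in the model size. Under sparse LPN, no learner solves these problems in time polynomial in the instance parameters and $2^N$.

The proof of Theorem 1 rests on two one-dimensional facts. Theorems 2 and 3 show that losing either fact can make training hard.

## 2 Related Works

**Learning online policies from episodes.** Jin et al. (2024) and Xie, Ma and Xin (2024) bound the sample complexity of pricing and inventory policies. Under correlation, they compete with restricted policy classes. Sinclair et al. (2023) study learning by replaying exogenous traces. Liang et al. (2026) obtain regret bounds with linear features under additional anchor and feature-transport conditions, and their bounds depend on the number of exogenous states. Bhandari and Russo (2024) prove global optimality of policy gradients under conditions that include closure under policy improvement. We assume only that the optimal multipliers are represented.

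**Learning marginal values.** Regressing a shadow price on its successor is the idea of parameterized expectations (den Haan and Marcet 1990), and is a form of temporal-difference learning. Nascimento and Powell (2009) prove convergence of a tabular slope-learning method for a scalar resource. Lee et al. (2022) and Yang and Boyd (2023) fit parametric value gradients. Our analysis is closest to the contraction argument of Tsitsiklis and Van Roy (1999) for optimal stopping. Here the model also changes the distribution of its own later inputs. Our weight update is the online Newton step of Hazan, Agarwal and Kale (2007).

**Hardness under realizability.** Kane et al. (2022) prove that reinforcement learning with linear optimal values is computationally hard, by encoding satisfiability as a search for a rewarded state. Our instances are convex and need no such search.

We borrow several devices:

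- Shifting LPN samples to obtain secret-dependent labels is due to Applebaum et al. (2009).
- Periodic functions are used to hide linear ones by Song, Zadik and Bruna (2021).
- Geometrically rare informative transitions appear in Wang, Wang and Kakade (2021).
- Moment matching by Gaussian quadrature appears in Diakonikolas, Kane and Stewart (2017).
- Deriving hardness of learning from local pseudorandomness follows Daniely and Vardi (2021).

## 3 Problem Formulation

An episode consists of budgets $B\in\mathbb R_+^M$ and contexts $c_1,\dots,c_N$. Their joint law is arbitrary, unknown and unaffected by the actions. Different episodes are i.i.d. We let $c_t$ record $B$ and all observations up to step $t$.

After seeing $c_t$, the agent chooses $x_t$ in a compact convex set $\mathcal X(c_t)\subset\mathbb R^d$. It pays $l(x_t,c_t)$ and consumes $g(x_t,c_t)\in\mathbb R_+^M$. The functions $l,g_1,\dots,g_M$ are known, bounded and measurable, and are continuous and convex in $x$. The remaining budgets satisfy
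$$b_1=B,\qquad b_{t+1}=b_t-g(x_t,c_t)\ge0 .$$
An input $(b,c,t)$ is *reachable* if some feasible actions lead to $b_t=b$ along a possible history $c_t=c$.

The optimal costs-to-go are given by $\bar J_N=0$ and
$$J_t(b,c)=\min_{x:\,g(x,c)\le b}\big\{l(x,c)+\bar J_t(b-g(x,c),c)\big\},\qquad \bar J_t(y,c)=\mathrm E[J_{t+1}(y,c_{t+1})\mid c_t=c].\tag{1}$$
The *excess cost* of a policy $\pi$ over the optimal online policy is
$$\mathcal E(\pi)=\mathrm E\sum_{t=1}^N l(x_t,c_t)-\mathrm E\,J_1(B,c_1).$$

**Definition 1 (Regularity).** An instance is *regular* with constants $(\sigma,\Gamma,\Lambda)$ if the following hold for every context.

- The loss $l$ is $\sigma$-strongly convex and each $g_m$ is $\Gamma$-Lipschitz.
- Some action $x^0$ has $g(x^0,c)=0$ and $l(x^0,c)\le l(x,c)+\Lambda\sum_m g_m(x,c)$ for all $x$.

We write $\kappa=\Gamma^2/\sigma$.

The second condition bounds the marginal utility of a resource by $\Lambda$. The weighted fairness problem of Yang and Ren is regular with $M=1$ when its weights lie in a compact positive interval and the mandatory minimum allocations are reserved in advance.

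## 4 Training the Unrolling Architecture

### 4.1 Optimal Multipliers

We use the linear model $f_\theta(b,c,t)=\theta^\top\phi(b,c,t)$. The features $\phi\in\mathbb R^k$ are known and measurable, with $\|\phi\|\le W$. The weights $\theta\in\mathbb R^{k\times M}$ have Frobenius norm at most $Z$.

LAAU sets $\lambda_t=\max\{f_\theta(b_t,c_t,t),0\}$ for $t<N$ and $\lambda_N=0$. It then solves the optimization layer
$$x_t\in\arg\min_{x\in\mathcal X(c_t)}\big\{l(x,c_t)+\lambda_t^\top g(x,c_t):\ g(x,c_t)\le b_t\big\}.\tag{2}$$
We write $\mathcal E(\theta)$ for the excess cost of this policy.

**Definition 2 (Realizability).** A vector $\lambda\ge0$ is an *optimal multiplier* at $(b,c,t)$ if some solution $x$ of (2) leaves a budget $y=b-g(x,c)$ with
$$\bar J_t(y',c)\ge\bar J_t(y,c)-\lambda^\top(y'-y)\quad\text{for all }y'\ge0.\tag{3}$$
The model is *$\zeta$-realizable* if there is a weight $\theta^*$ such that, at every reachable input with $t<N$, a coordinatewise least optimal multiplier $\lambda^*$ exists and $\|f_{\theta^*}-\lambda^*\|\le\zeta$. It is *realizable* if $\zeta=0$.

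By (2) and (3), such an $x$ attains the minimum in (1). If the optimal leftover is positive and $\bar J_t$ is differentiable there, then $\lambda^*$ is simply $-\nabla\bar J_t$ at that leftover.

Realizability does not imply the PL inequality. Take $N=2$, $B=1$, $\mathcal X=[0,2]$, $l=(x-2)^2/2$, $g=x$ and $f_\theta=\theta$. Then $\theta^*=3/2$, but the loss is constant and suboptimal on $[0,1]$.

### 4.2 Online Training

Let $M=1$, and enlarge $\Lambda$ so that $\Lambda\ge ZW$. Let $\mu_t$ be the smallest optimal dual variable of the budget constraint in (2). The sum $\nu_t=\lambda_t+\mu_t$ is the price actually charged at step $t$. We use it as the target for the previous step.

**Algorithm 1: Online Training with One Budget**

Set $\theta_1=0$, $\beta=1/(6N^3\Lambda^2)$ and $A_0=I/(\beta Z^2)$. For episodes $i=1,\dots,n$:

1. Run LAAU with $\theta_i$. Record $\phi_t=\phi(b_t,c_t,t)$ and $\nu_t$.
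2. Compute
$$G_i=\sum_{t=1}^{N-1}t\,(\theta_i^\top\phi_t-\nu_{t+1})\,\phi_t,\qquad A_i=A_{i-1}+\beta G_iG_i^\top .$$
3. Let $\theta_{i+1}$ be the projection of $\theta_i-A_i^{-1}G_i$ onto $\{\|\theta\|\le Z\}$ in the norm $\|\cdot\|_{A_i}$.

An episode needs $N$ primal–dual solves of the layer, which we take to be exact. The remaining work is linear algebra and one convex quadratic minimization over a ball. Neither the layer nor the budget recursion is differentiated.

## 5 Performance Analysis

### 5.1 One Budget

**Theorem 1.** *Let $M=1$, let the instance be regular, and let the model be $\zeta$-realizable. Algorithm 1 never violates the budget, and*
$$\sum_{i=1}^n\mathrm E\,\mathcal E(\theta_i)\le12\kappa N^3\Lambda^2\big(1+k\ln(1+n)\big)+6\kappa N^2\Lambda\zeta n .$$
*If Step 3 is replaced by the Euclidean projection of $\theta_i-ZG_i/(N^2\Lambda W\sqrt n)$, the bound becomes $2\kappa N^2\Lambda^2\sqrt n+2\kappa N^2\Lambda\zeta n$, for any number of features.*

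**Remark 1.** The algorithm also runs offline by replaying recorded episodes. For $\zeta=0$, a uniformly chosen iterate has expected excess cost $O(\kappa\Lambda^2N^3k\log(n)/n)$.

The proof, in Appendix A, uses two facts:

- **(F1)** Raising $\lambda_t$ cannot raise the marginal value of the budget left over.
- **(F2)** The map $\lambda_t\mapsto\lambda_t+\mu_t$ is nonexpansive.

Both can fail in the Euclidean geometry of several budgets.

### 5.2 Two Budgets

A *learner* knows $l,g,\mathcal X,\phi$, receives independent episodes, and outputs a feasible online policy of any form. It may replay episodes, but cannot resample the future of a given history. It is *polynomial-time* if both training and the output policy run in randomized polynomial time. Its excess cost is averaged over the training data.

**Assumption LPN** (Blum et al. 1993). Let $s\in\{0,1\}^q$ be uniform. A sample is $(u,\eta)$, where $u\in\{0,1\}^q$ is uniform and $\eta$ is $(-1)^{\langle s,u\rangle}$ flipped with probability $1/4$. No polynomial-time algorithm distinguishes such samples from samples with uniform labels with constant advantage for all large $q$.

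**Theorem 2.** *For each $q$ there is a family of $2^q$ regular, realizable instances with $M=N=d=2$, $g(x)=x$, $k=q+1$ and smooth losses. Here $\sigma=1/(200q^2)$, while $\Gamma,\Lambda,Z,W$ and the losses are bounded by absolute constants. Under Assumption LPN, no polynomial-time learner has excess cost at most $1/10$ on every instance for all large $q$.*

**Remark 2.** Suppose the hypotheses of the online training bound of Yang and Ren held on this family, with all constants and their inverses polynomially bounded. Stochastic gradient descent would then be a polynomial-time learner. Under LPN, this is therefore impossible for every efficiently differentiable model that contains the optimal policies, including overparameterized networks.

### 5.3 Representing All Marginal Values

The instances of Theorem 2 violate (F1). The model is queried at a single budget vector, and it represents the marginal value only at the optimal leftover. One might hope that it suffices to represent the marginal value at every reachable leftover. The next result rules this out for linear losses.

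**Assumption sparse LPN** (a form of the noisy XOR assumption; see Feige 2002, Alekhnovich 2003). Let $s\in\{\pm1\}^q$ be uniform. A sample of arity $r$ is a uniform tuple $I\in[q]^r$ with the label $\prod_i s_{I_i}$ flipped with probability $1/4$. For every $K$ there is an $r\ge3$ such that no polynomial-time algorithm distinguishes $q^K$ such samples from samples with uniform labels with constant advantage for all large $q$.

**Theorem 3.** *Assume sparse LPN. For every $K$ there are families of $2^q$ realizable instances with the following properties for large $q$. Implicit constants depend on $K$.*

1. *The functions $l$ and $g$ are affine in $x$, and the action sets are polytopes.*
2. *$N=\lceil\log_2q\rceil+2$, $M=O(\log q)$ and $k,Z\le q^3$. The quantities $d$, $W$ and the episode costs are $O(1)$.*
3. *On reachable leftovers, $\bar J_t(\cdot,c)$ is affine with slope $-f_{\theta^*}$, and $f_{\theta^*}$ does not depend on the budget.*
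4. *No polynomial-time learner using at most $q^K$ episodes has excess cost at most $1$ on every instance for all large $q$.*

*In particular, no learner achieves excess cost $1$ on all such instances in time polynomial in $2^N,M,d,k,Z,W$ and the cost bound.*

**Remark 3.** Here the marginal values do not depend on the leftover, so (F1) holds and only (F2) fails. These instances are not regular: their losses are linear, and some steps have no action of zero consumption. A feasible action exists at every reachable input.

**Remark 4.** Both lower bounds are computational. Episode costs are bounded, and each family has $2^q$ candidate optimal policies. Choosing the best candidate on the data gives expected excess cost $O(\sqrt{q/n})$, by Hoeffding's inequality and a union bound.

## 6 Conclusion

For regular instances, linear realizability of the optimal multipliers makes LAAU efficiently trainable with one budget. Under LPN it does not with two. A general training guarantee for several budgets therefore needs further structure or stronger access to the environment. We leave open whether a fixed number $M\ge2$ of budgets is tractable when the marginal values are represented at all budget vectors.

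# Appendix

## A Proof of Theorem 1

Fix an input $(b,c,t)$ and omit $c$. For $\lambda\ge0$, let $x(\lambda)$ minimize $l+\lambda g$ over $\mathcal X$, and put $u(\lambda)=g(x(\lambda))$. Strong convexity gives
$$\sigma\|x(\lambda)-x(\lambda')\|^2\le(\lambda'-\lambda)\big(u(\lambda)-u(\lambda')\big).$$
Hence $u$ is nonincreasing and $\kappa$-Lipschitz. Regularity gives $u(\Lambda)=0$.

For a raw model output $f\in\mathbb R$, define
$$\underline\lambda=\min\{\lambda\ge0:u(\lambda)\le b\},\qquad \nu(f)=\max\{f,\underline\lambda\},\qquad y(f)=b-u(\nu(f)).$$
If $\underline\lambda>0$, then $u(\underline\lambda)=b$. Thus the layer with multiplier $f^+=\max\{f,0\}$ returns $x(\nu(f))$, and its smallest dual variable is $\nu(f)-f^+$. The leftover $y(f)$ is nondecreasing and $\kappa$-Lipschitz.

Let $v_t$ and $\bar v_t$ be the negatives of the right derivatives of $J_t$ and $\bar J_t$ in the budget.

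**Lemma 1 (One step).** *The function $J_t$ is convex, nonincreasing and $\Lambda$-Lipschitz in $b$. A least optimal multiplier $\lambda^*\in[0,\Lambda]$ exists, and for every real $f$:*

- *(i) $(f-\lambda^*)\big(\lambda^*-\bar v_t(y(f))\big)\ge0$;*
- *(ii) $|\nu(f)-v_t(b)|\le|f-\lambda^*|$;*
- *(iii) $l(x(\nu(f)))+\bar J_t(y(f))-J_t(b)\le\kappa(f-\lambda^*)\big(f-\bar v_t(y(f))\big)$.*

*Proof.* We use backward induction, so $\bar J_t$ is convex, nonincreasing and $\Lambda$-Lipschitz. Then $\bar v_t$ is nonincreasing, right-continuous and takes values in $[0,\Lambda]$. By (1), $J_t$ is convex and nonincreasing. Define
$$\lambda^*=\min\{\lambda\ge0:\lambda\ge\bar v_t(y(\lambda))\}.$$
The minimum exists by right-continuity and is at most $\Lambda$.

*Part (i).* If $f\ge\lambda^*$, then $\bar v_t(y(f))\le\bar v_t(y(\lambda^*))\le\lambda^*$. If $f<\lambda^*$, then $\bar v_t(y(f))\ge\lambda^*$. This is clear when $\lambda^*=0$. Otherwise it follows from $\bar v_t(y(f))\ge\bar v_t(y(f'))>f'$ for all $f'\in(f^+,\lambda^*)$.

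*Optimality of $\lambda^*$.* Put $y^*=y(\lambda^*)$ and $x^*=x(\nu(\lambda^*))$. We have $\bar v_t(y^*)\le\lambda^*$. For $0\le y'<y^*$, continuity gives an $f<\lambda^*$ with $y(f)>y'$, so $\bar v_t(y')\ge\lambda^*$. These two facts give (3). Conversely, (3) forces $\lambda\ge\bar v_t(y(\lambda))$. Thus $\lambda^*$ is the least optimal multiplier.

*Part (ii).* For $\rho\ge0$,
$$\inf_{b'\ge0}\{J_t(b')+\rho b'\}=\min_x\{l(x)+\rho g(x)\}+\inf_{y\ge0}\{\bar J_t(y)+\rho y\}.$$
So $b$ attains the left side exactly when $x(\rho)=x^*$ and $y^*$ minimizes $\bar J_t(y)+\rho y$. Any such $\rho$ has $u(\rho)\le b$ and is an optimal multiplier. Hence $\rho\ge\nu(\lambda^*)$.

The value $\rho=\nu(\lambda^*)$ qualifies. This is immediate if it equals $\lambda^*$. If it is larger, then $y^*=0$, which remains a minimizer when the price rises.

The least such $\rho$ is $v_t(b)$. Therefore
$$v_t(b)=\max\{\lambda^*,\underline\lambda\}\le\Lambda .$$
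This proves (ii) and the Lipschitz bound.

*Part (iii).* Write $x=x(\nu(f))$ and $y=y(f)$. Optimality in the layer gives
$$l(x)-l(x^*)\le f^+(y-y^*)\le f(y-y^*),$$
where the last step uses $y\le y^*$ when $f<0$. Convexity gives $\bar J_t(y)-\bar J_t(y^*)\le-\bar v_t(y)(y-y^*)$. So the left side of (iii) is at most $(f-\bar v_t(y))(y-y^*)$.

Now $y-y^*=\vartheta(f-\lambda^*)$ for some $\vartheta\in[0,\kappa]$, and $(f-\lambda^*)(f-\bar v_t(y))\ge0$ by (i). This proves (iii). ∎

Run one episode with a fixed $\theta$. Let $f_t$ be the raw output, with $f_N=0$. Let $\lambda_t^*$ be the least optimal multiplier at the visited input. Define
$$e_t=f_t-\lambda_t^*,\qquad \delta_t=f_t-\nu_{t+1},\qquad D_t=\mathrm E\big[e_t\big(f_t-\bar v_t(b_{t+1},c_t)\big)\big],\qquad S(\theta)=\sum_{t<N}D_t .$$
Note that $e_N=0$ and $D_N=0$.

**Lemma 2 (One episode).** *We have*
$$\sum_t\mathrm E\,e_t^2\le S(\theta),\qquad \mathcal E(\theta)\le\kappa S(\theta),\qquad \mathrm E\sum_{t<N}t\,e_t\delta_t\ge\tfrac12S(\theta).$$

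*Proof.* Lemma 1(i) gives $D_t\ge\mathrm E\,e_t^2$. Summing the expectation of Lemma 1(iii) over $t$ gives the second claim, because the left sides telescope to $\mathcal E(\theta)$.

The variables $e_t$ and $b_{t+1}$ are determined by the history $c_t$. Dominated convergence gives $\bar v_t(y,c_t)=\mathrm E[v_{t+1}(y,c_{t+1})\mid c_t]$. By Lemma 1(ii),
$$\mathrm E[e_t\delta_t]=D_t+\mathrm E\big[e_t\big(v_{t+1}(b_{t+1},c_{t+1})-\nu_{t+1}\big)\big]\ge D_t-\mathrm E|e_te_{t+1}|\ge\tfrac12(D_t-D_{t+1}).$$
Multiply by $t$ and sum, using $\sum_{t<N}t(D_t-D_{t+1})=S(\theta)$. ∎

**Proof of Theorem 1.** The layer enforces feasibility. We may assume $\zeta\le2\Lambda$. Since $|\delta_t|\le2\Lambda$, we have $\|G_i\|\le N^2\Lambda W$. Put
$$X_i=\langle G_i,\theta_i-\theta^*\rangle=\sum_{t<N}t\,\delta_t(e_t+\epsilon_t),\qquad|\epsilon_t|\le\zeta .$$
Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathrm E[X_i\mid\theta_i]\ge\tfrac12S(\theta_i)-N^2\Lambda\zeta,\qquad \mathrm E[X_i^2\mid\theta_i]\le\tfrac83N^3\Lambda^2\big(S(\theta_i)+N\zeta^2\big).\tag{4}$$
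Consequently,
$$\mathrm E[2X_i-\beta X_i^2\mid\theta_i]\ge\tfrac12S(\theta_i)-3N^2\Lambda\zeta.\tag{5}$$

The projection in Step 3 gives
$$\|\theta_{i+1}-\theta^*\|_{A_i}^2\le\|\theta_i-\theta^*\|_{A_{i-1}}^2+\beta X_i^2-2X_i+G_i^\top A_i^{-1}G_i .$$
Also,
$$\beta G_i^\top A_i^{-1}G_i=1-\frac{\det A_{i-1}}{\det A_i}\le\ln\frac{\det A_i}{\det A_{i-1}} .$$
Since $\beta Z\|G_i\|\le1$, we have $\det A_n/\det A_0\le(1+n)^k$. Summing over $i$,
$$\sum_i(2X_i-\beta X_i^2)\le\beta^{-1}\big(1+k\ln(1+n)\big).$$
Together with (5) and $\mathcal E\le\kappa S$, this proves the first bound.

For the Euclidean update, telescoping $\|\theta_i-\theta^*\|^2$ gives $\sum_iX_i\le ZN^2\Lambda W\sqrt n\le N^2\Lambda^2\sqrt n$. The first inequality in (4) then proves the second bound. ∎

## B Proof of Theorem 2

The first multiplier will carry an integer linear function of the context, and the layer will convert it into a parity. The episodes will reveal the linear function only after multiplying it by that parity.

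**Contexts.** Fix $s\in\{0,1\}^q$. Draw an LPN sample $(u,\eta)$, a uniform index $i\in[q]$ and a uniform bit $h$. Let $c_1$ be $u$, with coordinate $i$ flipped if $h=1$. The second context reveals
$$\xi_1=4(1-h)\eta,\qquad \xi_2=2c_{1,i}(-1)^h\eta .$$
Put $w=\langle s,c_1\rangle/q\in[0,1]$, with the inner product taken over the integers, and $\chi=(-1)^{qw}$.

The context $c_1$ is uniform and independent of $(i,h)$, and $\mathrm E[\eta\mid c_1,i,h]=\frac12\chi(-1)^{hs_i}$. Hence
$$\mathrm E[\xi_1\mid c_1]=\chi,\qquad \mathrm E[\xi_2\mid c_1]=\chi w .\tag{6}$$

**Losses.** Let $B=(4,4)$, $\mathcal X=[0,4]^2$, $g(x)=x$ and $\mathbf 2=(2,2)$. On $[-2,2]^2$ define
$$\Psi(y)=\tfrac12y_1^2+\frac{(y_2-\cos\pi qy_1)^2}{200q^2},$$
$$F(y,\xi)=\tfrac12y_1^2+50y_2^2-100\xi_1y_2-2\xi_2y_1\sin\frac{\pi y_2}{2}.$$
The two losses are
$$l(x,c_1)=\Psi(\mathbf 2-x)-700(x_1+x_2),\qquad l(x,c_2)=F(x-\mathbf 2,\xi)-700(x_1+x_2).$$
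They are known functions that do not involve $s$.

**Regularity.** Put $\varepsilon=1/(100q^2)$. Since $|y_2-\cos\pi qy_1|\le3$, every $p\in\mathbb R^2$ satisfies
$$p^\top\nabla^2\Psi\,p\ge0.7p_1^2+\varepsilon\big(p_2+\pi q\sin(\pi qy_1)\,p_1\big)^2\ge0.6p_1^2+\tfrac\varepsilon2p_2^2 .$$
Since $|\xi_2|\le2$, the Hessian of $F$ has $F_{11}=1$, $|F_{12}|\le2\pi$ and $F_{22}\ge100-2\pi^2$. Thus $\nabla^2F\succeq I/2$. Both losses are $1/(200q^2)$-strongly convex. Their values and gradients are bounded by absolute constants, so Definition 1 holds with $x^0=0$.

**Realizability.** Both partial derivatives of $F$ are smaller than $700$ in absolute value. The last step therefore uses all remaining resources.

A first action $x=\mathbf 2-y$ leaves $\mathbf 2+y$. By (6),
$$\bar J_1(\mathbf 2+y,c_1)=\bar F(y)-700(4+y_1+y_2),\qquad \bar F(y)=F(y,(\chi,\chi w)).$$
The expected total cost is $\Psi(y)+\bar F(y)-5600$. At the interior point $y^*=(w,\chi)$, we have $\cos\pi qw=\chi$, $\sin(\pi\chi/2)=\chi$ and $\cos(\pi\chi/2)=0$. Therefore
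$$\nabla\Psi(y^*)=(w,0),\qquad\nabla\bar F(y^*)=(-w,0).$$
So $y^*$ is the unique optimum, and the unique optimal multiplier is
$$\lambda^*=(700+w,\ 700).$$
It is linear in $\phi=(1,c_1/\sqrt q)$, with weights of bounded norm. The only reachable budget at step 1 is $B$, so the model is realizable.

**Reduction.** Suppose a polynomial-time learner has excess cost at most $1/10$. Given samples, build episodes as above and run the learner, stopping it at its time bound. This does not require $s$.

Take a fresh sample $(u,\eta)$ and run the learned policy on $c_1=u$. Let $\hat\chi$ be the sign of the resulting $y_2$, with ties broken arbitrarily. Accept if $\hat\chi=\eta$.

With uniform labels, the acceptance probability is $1/2$. With LPN labels, strong convexity of $\Psi+\bar F$ gives
$$\tfrac1{10}\ge\tfrac14\mathrm E\|y-y^*\|^2\ge\tfrac14\Pr[\hat\chi\ne\chi].$$
The acceptance probability is then $\frac12+\frac14\mathrm E[\hat\chi\chi]\ge0.55$. This contradicts Assumption LPN. ∎

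## C Proof of Theorem 3

We build a switching problem whose optimal values are quadratic in hidden bits. Apart from a rarely reached final step, its observable payoffs involve only long parities of those bits. We then encode the problem with budgets.

### C.1 A Quadratic Solution of a Bellman Equation

For $a,z\in\{\pm1\}^{2m}$, a set $T\subset[2m]$ of size $m$, and an offer $\omega\ge0$, define
$$Q_a(z)=\langle a,z\rangle^2,\qquad U_a(z;T,\omega)=\max\Big\{\omega,\ \max_{a':\,a'_T=a_T}Q_{a'}(z)\Big\}.$$
Write $z^S=\prod_{i\in S}z_i$. Given $j$, let $\mathcal S$ be the family of subsets of $[2m]$ of even size greater than $2j$.

**Lemma 3.** *For every $j\ge1$ and $\gamma_0\in(0,1)$, there are an integer $m>j$, a rational $\gamma\in(0,\gamma_0]$ and a random offer $\omega$ with the following property. If $T$ is uniform and independent of $\omega$, then for every $a$ there are coefficients $\hat R_a$ such that*
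$$R_a(z):=Q_a(z)-\gamma\,\mathrm E_{T,\omega}U_a(z;T,\omega)=\hat R_a(\emptyset)+\sum_{S\in\mathcal S}\hat R_a(S)z^S.\tag{7}$$
*The offer takes finitely many rational values with rational probabilities.*

*Proof.* Write $\equiv$ for equality modulo the span of $1$ and $\{z^S:S\in\mathcal S\}$. Fix $a$ and $T$, and put $\xi=m^{-1/2}\sum_{i\in T}a_iz_i$. The inner maximum in $U_a$ equals $(m+\sqrt m|\xi|)^2$. For $\omega=(m+\tau\sqrt m)^2$ with $\tau>0$, it follows that
$$U_a=m^2+2m^{3/2}H_\tau(\xi),\qquad H_\tau(\xi)=\max\{|\xi|,\tau\}+\frac{\max\{|\xi|,\tau\}^2}{2\sqrt m}.\tag{8}$$

Let $\mathrm{He}_i$ be the probabilists' Hermite polynomials. With $z$ uniform, we seek positive $\tau_h,\alpha_h$ such that
$$\sum_{h=1}^j\alpha_h\,\mathrm{Cov}\big(H_{\tau_h}(\xi),\mathrm{He}_{2i}(\xi)\big)=\mathrm{Cov}\big(\xi^2,\mathrm{He}_{2i}(\xi)\big),\qquad i=1,\dots,j.\tag{9}$$

As $m\to\infty$, $\xi$ converges in law to a standard Gaussian, and each of its moments stays bounded. So the coefficients of (9) converge. Let $\varphi$ be the Gaussian density. The second derivative of $\max\{|\xi|,\tau\}$ consists of unit point masses at $\pm\tau$. Two Gaussian integrations by parts turn the limiting system into
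$$\sum_{h=1}^j\alpha_h\varphi(\tau_h)\,\mathrm{He}_{2i-2}(\tau_h)=\int\mathrm{He}_{2i-2}\,\varphi,\qquad i=1,\dots,j.$$

For distinct positive $\tau_h$, this system is nonsingular: row operations and column scaling reduce it to a Vandermonde system in $\tau_h^2$. If $\pm\tau_h$ are the $2j$ Gauss–Hermite nodes, the positive quadrature weights give a positive solution.

Nonsingularity and positivity persist under small perturbations. Fix rational $\tau_h$ near these nodes. For all large perfect squares $m$, system (9) then has a positive rational solution, and $\alpha=\sum_h\alpha_h$ stays bounded.

The function $\xi^2-\sum_h\alpha_hH_{\tau_h}(\xi)$ is even and symmetric in the variables $a_iz_i$, $i\in T$. By (9) and evenness, it is uncorrelated with every polynomial in $\xi$ of degree at most $2j$. On the cube, the elementary symmetric polynomial of degree $i$ in these variables is a polynomial of degree $i$ in $\xi$. By symmetry, the function therefore has no Fourier coefficients of degrees $1,\dots,2j$. It also has none of odd degree. Thus
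$$\sum_h\alpha_hH_{\tau_h}(\xi)\equiv\xi^2 .$$

Let $\omega=(m+\tau_h\sqrt m)^2$ with probability $\alpha_h/\alpha$. By (8), $\mathrm E_\omega U_a\equiv2m^{3/2}\xi^2/\alpha$. A given pair of indices lies in $T$ with probability $(m-1)/(2(2m-1))$. Hence
$$\mathrm E_{T,\omega}U_a\equiv\frac{\sqrt m\,(m-1)}{\alpha(2m-1)}\,Q_a .$$
Let $\gamma$ be the reciprocal of this coefficient. It tends to zero as $m\to\infty$. ∎

### C.2 The Instances

Given $K$, take the arity $r$ that sparse LPN provides for $q^{K+2}$ samples. Apply Lemma 3 with $j=r^2$ and $\gamma_0=2^{-K-1}$.

Every even integer above $2r^2$ is a nonnegative integer combination of $r$ and $r-2$. For each $S\in\mathcal S$, fix a representation $|S|=n_1r+n_2(r-2)$ and put $\rho_S=2^{-n_1-n_2}$.

**Contexts.** Fix $s\in\{\pm1\}^q$. The first context is a uniform $I\in[q]^{2m}$. Put $z=(s_{I_1},\dots,s_{I_{2m}})$. The episode starts *open*. At a step $2\le t<N$ of an open episode, one of two events occurs.

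- With probability $\gamma$, the step is a *switch* and reveals a fresh pair $(T,\omega)$.
- Otherwise the step *closes* the episode. Draw a uniform $S\in\mathcal S$ and a sign $\eta$ with conditional mean $\rho_Sz^S$. Reveal the payoffs
$$P_a=\frac{\hat R_a(\emptyset)+|\mathcal S|\,\hat R_a(S)\,\eta/\rho_S}{1-\gamma},\qquad a\in\{\pm1\}^{2m}.$$

By (7), these payoffs have mean $R_a(z)/(1-\gamma)$ given the history. An episode still open at step $N$ closes with $P_a=Q_a(z)$. Steps after closing have no cost and no consumption.

Fix a constant $C\ge0$ such that $C+P_a\ge0$ always. Put $V_a=C+Q_a(z)$.

**Budgets and actions.** There is a resource $(t,a)$ with budget $2$ for each $t<N$ and $a\in\{\pm1\}^{2m}$. Its leftover after step $t$ represents the mass placed in mode $a$. Losses are negative rewards.

- At step 1, the action is a probability vector $(x_a)$. It earns nothing and consumes $2-x_a$ of resource $(1,a)$.
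- At a switch $t$, the action consists of nonnegative flows of total size at most $2$. There is a flow $x_{a,a'}$ whenever $a_T=a'_T$, and an exit flow $x_{a,\perp}$ earning $C+\omega$ per unit. The action consumes the total outflow of $a$ from resource $(t-1,a)$. It consumes $2-\sum_ax_{a,a'}$ from resource $(t,a')$.
- At a closing step $t$, there are only exit flows, of total size at most $2$. Each unit of $x_{a,\perp}$ earns $C+P_a$ and consumes one unit of resource $(t-1,a)$.

Resources $(t,\cdot)$ are untouched before step $t$. Thus a feasible action always exists, and the total mass never exceeds $1$.

### C.3 Realizability

Suppose the episode is open after step $t$. We claim that for all $y\ge0$,
$$-\bar J_t(y,c_t)\le\sum_aV_a\Big[y_{t,a}+\sum_{t<t'<N}\gamma^{t'-t}(y_{t',a}-2)\Big],\tag{10}$$
where infeasibility has cost $+\infty$. We also claim equality whenever
$$y_{t',a}\ge2\ \text{ for all }t'>t\text{ and all }a,\qquad\sum_ay_{t,a}+\sum_{t'>t,\,a}(y_{t',a}-2)\le2.\tag{11}$$

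We argue by backward induction. If step $t+1$ closes the episode, its reward is at most $\sum_a(C+P_a)y_{t,a}$, with equality attainable under (11). This proves both claims for $t=N-1$.

If step $t+1$ is a switch, the induction hypothesis bounds the reward from that step onward by
$$\sum_a\big(C+U_a(z;T,\omega)\big)y_{t,a}+\sum_aV_a\sum_{t<t'<N}\gamma^{t'-t-1}(y_{t',a}-2).$$
Under (11), sending all mass to its best destination attains this bound and preserves (11). Averaging the two cases gives (10) and its equality case, because
$$(1-\gamma)\,\mathrm E P_a+\gamma\,\mathrm E U_a=R_a+\gamma\,\mathrm E U_a=Q_a .$$

Define $\lambda^*_{t',a}=\gamma^{t'-t}V_a$ for $t'\ge t$, and $\lambda^*_{t',a}=0$ for $t'<t$. Every reachable leftover satisfies (11). So $\bar J_t$ is affine on reachable leftovers with slope $-\lambda^*$, and (10) gives (3) for every solution of the layer.

Adding one unit of any single resource to a reachable leftover preserves (11). Applying (3) to these points shows that every optimal multiplier is at least $\lambda^*$. Once the episode is closed, $\bar J_t=0$ and $\lambda^*=0$.

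Use one feature for each $(t,i,i',u,u')\in[N]\times[2m]^2\times[q]^2$. It indicates that the current step is $t$, the episode is open, $I_i=u$ and $I_{i'}=u'$. Give it the weight
$$\mathbf 1\{t'\ge t\}\,\gamma^{t'-t}\Big(a_ia_{i'}s_us_{u'}+\frac{C}{4m^2}\Big)$$
in output $(t',a)$. This represents $\lambda^*$ exactly, with $k=4m^2Nq^2$, $W=2m$ and $Z=O(q\log q)$. Properties 1–3 follow.

### C.4 Reduction

Suppose a polynomial-time learner uses at most $q^K$ episodes and has excess cost at most $1$. We are given $q^{K+2}$ samples of arity $r$.

**Generating long parities.** From half of the samples, keep those whose last two indices coincide, and delete these two indices. With probability $1-o(1)$, this yields $\Omega(q^{K+1})$ independent samples of arity $r-2$.

Given $S$, concatenate $n_1$ unused samples of arity $r$ from the other half and $n_2$ unused samples of arity $r-2$. Place their indices in the positions $S$ of $I$, fill the other positions uniformly, and let $\eta$ be the product of their labels. For sparse LPN samples, $I$ is uniform and $\mathrm E[\eta\mid I,S]=\rho_Sz^S$.

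**Simulating episodes.** First draw the closing time and the switch contexts, which are independent of $I$. If the episode closes before step $N$, draw $S$ and generate $(I,\eta)$ as above. This is an exact simulation and does not require $s$.

Some training episode stays open until step $N$ with probability at most $q^K\gamma^{N-2}\le1/q$. In that event, or if the samples run out, output a random bit. Otherwise run the learner, stopping it at its time bound.

**Testing.** Fix $S\in\mathcal S$ and generate a fresh pair $(I,\eta)$. Give $I$ to the learned policy, and draw a mode $a$ from its first action. Accept if $a^S=\eta$. With uniform labels, the acceptance probability is $1/2$.

On a true instance, the maximum of $Q_a(z)$ is $4m^2$, attained at $a=\pm z$. Every other mode loses at least $8m-4\ge4$. By (10), excess cost at most $1$ implies
$$\Pr[a=\pm z]\ge3/4 .$$
Since $|S|$ is even, $a=\pm z$ gives $a^S=z^S$. With sparse LPN labels, the acceptance probability is therefore at least $\frac12+\frac{\rho_S}{4}-o(1)$. This contradicts the assumption and proves Property 4.

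Finally, $2^N\le8q$, and all other parameters are at most $q^3$ for large $q$. A learner polynomial in these parameters would use at most $q^K$ episodes for some $K$ that does not depend on the family. Property 4 for that $K$ proves the last statement. ∎
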